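# Optimal Non-IID Federated Learning for Every Sequence of Cohort Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), the number of available workers can change greatly between communication rounds. Yang, Fang and Liu (2021) bounded the convergence of FedAvg in terms of the smallest cohort and left size-varying participation as an open problem. We determine the minimax error of smooth non-convex FL for **every** sequence of cohort sizes $n_0,n_1,\dots$, up to universal constants, whenever that error is below an explicit threshold. It is governed by a Hausdorff content of the set of partial sums $\{0,n_0,n_0+n_1,\dots\}$. One algorithm attains it with uniformly sampled, stateless workers and no knowledge of future sizes. The matching lower bound covers all randomized algorithms, including those that know the future sizes and choose their own workers. The order of the cohorts matters: with $m$ workers, reordering the same sizes can change the minimax error by a factor of order $m^{1/4}$. The algorithm estimates second differences of the gradient along its own path, which avoids any logarithmic loss without assuming higher-order smoothness.

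## 1 Introduction

Federated learning trains one model on data held by $m$ workers, who exchange messages with a server (McMahan et al., 2017). The problem is

$$\min_{x\in\mathbb R^d} f(x):=\frac1m\sum_{i=1}^mF_i(x),\qquad F_i(x)=\mathbb E_{\xi\sim D_i}[F_i(x,\xi)],$$

with non-convex local losses. We study the interaction of two difficulties.

- **Non-i.i.d. data.** The distributions $D_i$ differ. A small cohort therefore estimates $\nabla f$ poorly, however many samples its members process.
- **Size-varying participation.** Round $t$ has a cohort of $n_t$ workers. The server may neither control nor foresee $n_t$, and it cannot save the workers of a large round for later.

Yang et al. (2021) analyzed FedAvg with two-sided learning rates, $K$ local steps and $T$ rounds. They obtained the rate $\mathcal O(1/\sqrt{mKT}+1/T)$ under full participation, and $\mathcal O(\sqrt K/\sqrt{nT}+1/T)$ when $n_t\ge n$ for all $t$. The second bound gives no credit for cohorts larger than the smallest one. Their paper closes by asking how workers should be sampled and how size-varying participation should be handled. Both issues are part of one question: *given an arbitrary sequence of cohort sizes, what is the best accuracy that any algorithm can guarantee?*

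We answer this question as follows.

- We define the *participation content* $\mathcal H_\epsilon$ of a size sequence. Let $\Delta$ be the initial optimality gap. For small $\epsilon$, the guarantee $\mathbb E\|\nabla f\|^2\le\epsilon^2$ is achievable if $\mathcal H_\epsilon\ge C\Delta/\epsilon^2$ and impossible if $\mathcal H_\epsilon\le c\Delta/\epsilon^2$. This holds under the assumptions of Yang et al., and also for every level of Hessian similarity.
- The optimal algorithm is online and samples uniformly. Foresight, adaptive worker selection and worker memory together improve the worst-case error by at most a constant factor.
- When gradient noise dominates, the optimal rate is $1/\sqrt{K\sum_tn_t}$, a linear speedup in total participation. In general, even the full histogram of cohort sizes does not determine the rate.

**Notation.** We write $[m]=\{1,\dots,m\}$, $h_i=\nabla F_i-\nabla f$ and $w_t=n_0+\dots+n_{t-1}$. Norms are Euclidean or operator norms. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants.

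Section 2 reviews earlier work. Section 3 gives the algorithm and results, Section 4 interprets them, and Section 5 concludes. All proofs are in the appendix.

## 2 Related work

**Table 1.** Bounds on $\mathbb E\|\nabla f\|^2$ for non-convex FL, with problem constants suppressed and no Hessian similarity assumed.

| Method | Cohort sizes | Rate |
|---|---|---|
| FedAvg (Yang et al., 2021) | $n_t\ge n$ | $\mathcal O\big(\frac{\sqrt K}{\sqrt{nT}}+\frac1T\big)$ |
| FedAvg (Wang et al., 2026), leading terms | $n_t=n$ | $\mathcal O\big(\frac1{\sqrt{nKT}}+\frac1{\sqrt{nT}}\big)$ |
| SCAFFOLD (Karimireddy et al., 2020a) | $n_t=n$ | $\mathcal O\big(\frac1{\sqrt{nKT}}+\frac{(m/n)^{2/3}}T\big)$ |
| **This paper** | **arbitrary** | $\Theta(\epsilon_*^2)$, where $\epsilon_*^2\mathcal H_{\epsilon_*}\asymp\Delta$ |

For a fixed cohort size, SCAFFOLD and FedVARP (Jhunjhunwala et al., 2022) reduce sampling error with SAGA-type tables (Defazio et al., 2014). Hessian similarity is exploited by Mime (Karimireddy et al., 2020b), Patel et al. (2022), Jiang et al. (2025) and Tovmasyan et al. (2026). Patel et al. also prove lower bounds for zero-respecting methods under mean-squared smoothness, which we do not assume. Wang and Ji (2022) and Xiang et al. (2026) give upper bounds for non-stationary availability. We know of no earlier matching bounds for arbitrary size sequences.

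Our estimator belongs to the family of recursive, nested and tree-based variance reduction methods (Fang et al., 2018; Zhou et al., 2018; Arora et al., 2023). Those methods estimate first differences of gradients. We use second differences and control them by a discrete version of a classical square-function estimate (cf. Dorronsoro, 1985). Our corrected local steps are those of Mime. Our scheduling rule is earliest deadline first (Liu and Layland, 1973).

The lower bound builds on the randomly rotated chains of Carmon et al. (2020) and on the device of switching off noise behind the frontier (Arjevani et al., 2023). The closest construction is the dense weak hiding of Peng et al. (2026), which settles the sequential complexity of individually smooth finite sums. Like them, we split a hidden direction into weakly informative shares and normalize each block radially. Our chain additionally has bounded heterogeneity and links of different lengths, fitted to the size sequence.

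## 3 The Minimax Rate under Size-Varying Participation

Fix sizes $n_0,\dots,n_{T-1}\in[m]$. In round $t$, each of the $n_t$ active workers receives a message from the server. It evaluates at most $K$ stochastic gradients of its own loss, at adaptively chosen points and with fresh samples, and then replies. Workers do not communicate within a round. After $T$ rounds the server outputs $\hat x$.

For the upper bound, each cohort is sampled uniformly and independently of the past, with or without replacement. A worker drawn twice acts as two separate copies. The server learns $n_t$ only when round $t$ begins.

**Assumption 1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$ at $x_0=0$.

**Assumption 2 (Local noise).** For all $i$ and $x$, $\nabla F_i(x,\xi)$ has mean $\nabla F_i(x)$ and variance at most $\sigma_L^2$.

**Assumption 3 (Heterogeneity).** For all $i$ and $x$, $\|h_i(x)\|\le\sigma_G$.

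**Assumption 4 (Similarity).** Each $h_i$ is $\delta$-Lipschitz, where $0<\delta\le2L$.

Assumption 4 holds automatically with $\delta=2L$. That value gives the setting of Yang et al. (2021).

For a target accuracy $\epsilon$, put

$$A=1+\lceil\sigma_L^2/\epsilon^2\rceil,\qquad R=\min\{\sigma_G/\epsilon,\sqrt m\},$$

$$\phi(u)=\min\left\{\frac1\delta\Big(1+\sqrt u+\frac uR\Big),\ \frac1L\Big(1+\frac{K(1+u)}A\Big)\right\}.\tag{1}$$

**Definition (Participation content).** A *run* is a set of consecutive times $I=\{t_1,\dots,t_2\}$. Its *spread* is $u(I)=w_{t_2}-w_{t_1}$. Define

$$\mathcal H_\epsilon=\min_{\mathcal P}\sum_{I\in\mathcal P}\phi(u(I)),$$

where $\mathcal P$ ranges over partitions of $\{0,\dots,T\}$ into runs.

Thus $\mathcal H_\epsilon$ is the least cost of covering $\{w_0,\dots,w_T\}$ by intervals, when length $u$ costs $\phi(u)$. It is a discrete Hausdorff content (cf. Mattila, 1995), and dynamic programming computes it in $\mathcal O(T^2)$ operations. The spread omits the last round of a run, because the replies in that round arrive too late to guide its queries.

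### 3.1 An online algorithm and its convergence

The algorithm constructs iterates $x_0,\dots,x_{2N}$. Their index counts *moves*, and one move may take many rounds. Set $x_k=x_0$ for $k<0$. The parameters are

$$E=\max\Big\{1,\Big\lfloor\min\Big\{\frac L\delta,\frac KA\Big\}\Big\rfloor\Big\},\qquad\theta=\frac{\delta E}L\le2,\qquad N=\Big\lceil\frac{L\Delta}{E\epsilon^2}+\frac{16\sigma_G}{\theta\epsilon}\Big\rceil,$$

and $\eta_L=c_1/L$ for a small universal $c_1$. Let $M=2^J$ be the least power of two with $M\ge2R/\theta$. For $\epsilon\le\sigma_G$ we have

$$2R\le\theta M<4R,\qquad N\ge4M.\tag{2}$$

**Jobs.** There is a job $(j,b)$ for each level $0\le j\le J$ and each multiple $b\ge0$ of $2^j$. It is *released* when $x_b$ becomes known, and its *deadline* is the move index $b+2^j-1$. Its target is

$$s_{j,b}=\begin{cases}\nabla f(x_b)-2\nabla f(x_{b-2^j})+\nabla f(x_{b-2^{j+1}}),&j<J,\\ \nabla f(x_b),&j=J.\end{cases}$$

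The job finishes when it has received

$$B_j=\big\lceil\theta^24^j+(3/2)^jA/K\big\rceil$$

worker reports. Their average is the estimate $\hat s_{j,b}$.

For $j<J$, a worker reports its own second difference, using $\lfloor K/3\rfloor$ stochastic gradients at each of the three points.

For $j=J$, worker $i$ sends the average $g^i$ of $K$ stochastic gradients at $x_b$. The server records the report $g^i-Y^i+\frac1m\sum_{i'}Y^{i'}$, where the table $Y$ is initially zero. If $\sigma_G/\epsilon\le\sqrt m$, the table stays zero and need not be stored. Otherwise, when the job finishes, the server sets $Y^i=g^i-\hat s_{J,b}$ for each contributor, using that worker's last message.

**Reconstruction.** For a move index $k\ge N$, let

$$b_j=2^j\big(\lfloor(k+1)/2^j\rfloor-1\big),\qquad\alpha_j=(k-b_j)/2^j\in[0,2),$$

and consider the linear extrapolations

$$P_j=(1+\alpha_j)\nabla f(x_{b_j})-\alpha_j\nabla f(x_{b_j-2^j}).$$

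Since $P_0=\nabla f(x_k)$, telescoping gives

$$\nabla f(x_k)=(1+\alpha_J)s_{J,b_J}-\alpha_Js_{J,b_J-M}+\sum_{j<J}(P_j-P_{j+1}).\tag{3}$$

Write $s^{(r)}=s_{j,b_j-r2^j}$. There are two possible values of $b_{j+1}$, and expansion gives

$$P_j-P_{j+1}=\begin{cases}(1+\alpha_j)\big(s^{(0)}+\tfrac12s^{(1)}\big),&b_{j+1}=b_j-2^j,\\(1+\alpha_j)s^{(0)}+(2+\alpha_j)\big(s^{(1)}+\tfrac12s^{(2)}\big),&b_{j+1}=b_j-2^{j+1}.\end{cases}\tag{4}$$

Define $v_k$ by replacing every $s$ with $\hat s$ in (3)–(4). Every job involved has deadline at most $k$ and index $b\ge N-3M$.

**Algorithm 1: Deadline-driven extrapolation.**

Start with $k=0$. In each round, list the cohort in uniformly random order and do the following.

1. If all jobs with deadline at most $k$ are already finished, assign **move $k$** to the first worker.
   - If $k<N$, the move sets $x_{k+1}=x_k$. These moves are a warm-up.
   - If $k\ge N$, the worker starts from $y_{k,0}=x_k$. For $e=0,\dots,E-1$ it computes
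   $$d_{k,e}=v_k+g_e-g_0,\qquad y_{k,e+1}=y_{k,e}-\eta_Ld_{k,e},$$
   where $g_e$ averages $A$ stochastic gradients at $y_{k,e}$. It returns $x_{k+1}=y_{k,E}$.
2. Assign each remaining worker to the job with the earliest deadline among those released before this round that still need a report. Break ties by level. Surplus workers stay idle.
3. Collect the replies, and increase $k$ if a move was made.

Stop when $k=2N$. Output $\hat x=y_{k,e}$ for a pair drawn uniformly in advance from $N\le k<2N$, $0\le e<E$.

A move respects the query budget: it needs no query if $E=1$, and otherwise $EA\le K$.

**Theorem 1.** *Let Assumptions 1–4 hold, with $m\ge100$, $K\ge3$ and $0<\epsilon\le\sigma_G$. Suppose that*

$$\mathcal H_\epsilon\ge C\Big(\frac\Delta{\epsilon^2}+\frac{\sigma_G}{\delta\epsilon}\Big).$$

*Then Algorithm 1, run with accuracy parameter $c\epsilon$, stops within $T$ rounds and satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$.*

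**Remark 1.** The term $\sigma_G/(\delta\epsilon)$ pays for the warm-up. It is dominated by $\Delta/\epsilon^2$ once $\epsilon\le\delta\Delta/\sigma_G$.

**Remark 2.** An irregular size sequence can make all $J$ levels equally expensive. With first differences, their errors could add up to a factor $J$, as they do for gradients that vary linearly along the path. Normalized second differences are square-summable across all scales at once (Lemma 1). This is why no logarithm appears.

### 3.2 A matching lower bound

**Theorem 2.** *Let $m\ge100$, $K\ge1$ and $0<\epsilon\le c\sigma_G$. Suppose that*

$$\mathcal H_\epsilon\le c\,\Delta/\epsilon^2.$$

*Then there is a dimension $d$ such that, for every randomized algorithm, some instance satisfying Assumptions 1–4 has $\mathbb E\|\nabla f(\hat x)\|^2\ge2\epsilon^2$. The algorithm may know all sizes in advance, choose the members of each cohort adaptively, and use unlimited memory and message lengths.*

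From now on, let $m\ge100$ and $K\ge3$. Call $\epsilon$ *admissible* if $\epsilon\le c_0\min\{\sigma_G,\delta\Delta/\sigma_G\}$, for a sufficiently small universal $c_0$. The *minimax error* is the best guarantee on $\mathbb E\|\nabla f(\hat x)\|^2$ over all instances and dimensions.

**Corollary 1 (Every sequence).** *Let $\epsilon_*=\inf\{\epsilon:\epsilon^2\mathcal H_\epsilon\ge\Delta\}$. If $\epsilon_*$ is admissible, the minimax error is $\Theta(\epsilon_*^2)$.*

**Corollary 2 (Linear speedup).** *If $\epsilon\le\sigma_G$ and $K\le A/R$, then*

$$L\mathcal H_\epsilon\asymp1+\sum_{t<T}\min\{1,n_tK/A\}.$$

*In particular, fix all other parameters, with $\sigma_L>0$. For all sufficiently large $T$ and every size sequence, the minimax error is $\Theta\big(\sigma_L\sqrt{L\Delta/(K\sum_tn_t)}\big)$.*

**Corollary 3 (Order matters).** *Let $\sigma_L=0$, $\delta=2L$ and $P=\lceil\sqrt m\rceil$. Take $q$ rounds of size $m$ and $qP$ rounds of size one, with $q$ sufficiently large. If one large round follows every $P$ small rounds, the minimax error is $\Theta(L\Delta/(qm^{1/4}))$. If all large rounds come first, it is $\Omega(L\Delta/q)$.*

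**Corollary 4 (Equal cohorts are best).** *Among sequences with $\sum_tn_t=nT$, the constant sequence $n_t=n$ maximizes $\mathcal H_\epsilon$. For this sequence and admissible $\epsilon$, the optimal number of rounds is*

$$\Theta\left(\frac\Delta{\epsilon^2}\Big(\delta+\frac L{1+K/A}+\frac{\delta R}n+\frac{LA}{nK}\Big)\right).$$

## 4 Discussion

**Convergence Rate:** The two branches of (1) describe two limits on progress. The first is worker sampling. With $u$ workers, a change of the gradient can be measured to accuracy $\epsilon$ only over a distance of about $\epsilon\sqrt u/\delta$. The second is the supply of stochastic gradients. A hard instance can impose a different limit, at a different length scale, on each stretch of time. This produces the minimum over partitions.

**Number of Local Steps:** Increasing $K$ first reduces noise. For $K$ between $A$ and $AL/\delta$, it also permits useful sequential local steps. Beyond that range it changes $\phi$ by only a constant factor. For $\delta=2L$, Corollary 4 gives the rate

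$$\frac1{\sqrt{nKT}}+\frac1T+\min\Big\{\frac1{(nT)^{2/3}},\frac{\sqrt m}{nT}\Big\},$$

with problem constants suppressed. At $n=m$, the first term dominates exactly when $K=\mathcal O(T/m)$. The range found by Yang et al. therefore cannot be enlarged in order by any algorithm.

**Number of Workers:** A single round adds at most $\phi(0)$ to the content, however large its cohort. Large rounds can nevertheless make later small rounds more useful, because they remove accumulated estimation error. Corollary 3 shows that this effect can be polynomial in $m$. When sizes can be planned under a total budget, equal cohorts with uniform sampling are minimax optimal.

## 5 Conclusions and future work

We characterized the minimax error of non-convex FL for every sequence of cohort sizes in the admissible range, and gave an online algorithm that attains it. The result does not settle the cases $K\le2$, fixed dimension, or coarser accuracy. The algorithm also needs the problem parameters and uniformly sampled cohorts. It would be useful to know whether a similar content describes participation that is biased toward particular workers.

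## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
- A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.
- J. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.* 95, 1985.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- D. Jhunjhunwala, P. Sharma, A. Nagarkatti, G. Joshi. FedVARP: Tackling the variance due to partial client participation in federated learning. *UAI*, 2022.
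- X. Jiang, A. Rodomanov, S. Stich. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327, 2025.
- S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020a.
- S. P. Karimireddy et al. Mime: Mimicking centralized stochastic algorithms in federated learning. arXiv:2008.03606, 2020b.
- C. L. Liu, J. Layland. Scheduling algorithms for multiprogramming in a hard-real-time environment. *J. ACM* 20, 1973.
- P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.
- H. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.
- Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
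- Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, S. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.
- S. Wang, M. Ji. A unified analysis of federated learning with arbitrary client participation. *NeurIPS*, 2022.
- Z. Wang, K. Huang, K. H. Johansson, S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.
- M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning. arXiv:2609.04763, 2026.
- H. Yang, M. Fang, J. Liu. Achieving linear speedup with partial worker participation in non-IID federated learning. *ICLR*, 2021.
- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## A Appendix: Proofs

The two theorems use Lemmas 1–5, which are proved in Section A.4.

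### A.1 Proof of Theorem 1

We first run the algorithm with parameter $\epsilon$. If it has not stopped after $T$ rounds, Lemma 3 gives

$$\mathcal H_\epsilon\le C\frac{NE}L\le C\Big(\frac\Delta{\epsilon^2}+\frac{\sigma_G}{\delta\epsilon}\Big).$$

So it stops in time when the constant in the hypothesis is large enough.

Below, sums run over $N\le k<2N$ and $0\le e<E$. Put

$$Z=\sum_{k,e}\mathbb E\|d_{k,e}\|^2,\qquad X=\sum_k\mathbb E\|x_{k+1}-x_k\|^2.$$

These are finite by Assumptions 1 and 2. By Cauchy–Schwarz,

$$X\le\eta_L^2EZ,\qquad\sum_{k,e}\mathbb E\|y_{k,e}-x_k\|^2\le\eta_L^2E^2Z.$$

If worker $i$ performs move $k$, then

$$\begin{aligned}d_{k,e}-\nabla f(y_{k,e})={}&[v_k-\nabla f(x_k)]+[h_i(y_{k,e})-h_i(x_k)]\\&+[g_e-\nabla F_i(y_{k,e})]-[g_0-\nabla F_i(x_k)].\end{aligned}$$

Each of the last two brackets has second moment at most $\sigma_L^2/A\le\epsilon^2$. Lemma 2, together with $\delta/\theta=L/E$ and $\delta E\le2L$, gives

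$$\begin{aligned}\sum_{k,e}\mathbb E\|d_{k,e}-\nabla f(y_{k,e})\|^2&\le CE\Big(\frac{L^2}{E^2}X+N\epsilon^2\Big)+4\delta^2\eta_L^2E^2Z+8NE\epsilon^2\\&\le Cc_1^2Z+CNE\epsilon^2.\end{aligned}\tag{5}$$

For $\eta_L\le1/(2L)$, smoothness implies

$$f(y-\eta_Ld)\le f(y)-\frac{\eta_L}2\|\nabla f(y)\|^2-\frac{\eta_L}4\|d\|^2+\frac{\eta_L}2\|d-\nabla f(y)\|^2.$$

Sum this over all local steps, recall that $x_N=x_0$, and insert (5). Choose $c_1$ so that $Cc_1^2\le1/2$. The terms in $Z$ then have a non-positive sum, and

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2L\Delta}{c_1NE}+C\epsilon^2\le C\epsilon^2.$$

Replacing $\epsilon$ by $c\epsilon$ changes $A$, $R$ and hence $\mathcal H_\epsilon$ by at most constant factors. This proves the theorem. ∎

### A.2 Proof of Theorem 2

**Step 1: the chain.** Fix a nondecreasing $C^\infty$ function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

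$$\chi(q)=\Gamma(8q-2),\qquad\Psi(q)=\Gamma(8q-3).$$

Both vanish with all their derivatives for $q\le1/4$. Moreover, $\chi=1$ on the support of $\Psi$.

The chain has $Q$ *links*, with lengths $\ell_j\ge1$ satisfying $\ell_{j+1}\le2\ell_j$. For $x=(x^{(1)},\dots,x^{(Q)})\in(\mathbb R^D)^Q$ and unit vectors $u_j\in\mathbb R^D$, define

$$\rho_j=\frac{x^{(j)}}{\sqrt{\ell_j^2+\|x^{(j)}\|^2}},\qquad q_j=\langle u_j,\rho_j\rangle,\qquad q_0=1,$$

$$f(x)=\sum_{j=1}^Q\Big[\frac{\|x^{(j)}\|^2}{10\ell_j}-\ell_j\Psi(q_{j-1})(1+q_j)\Big].\tag{6}$$

For $r\ge1$ and vectors $z=(z_1,\dots,z_Q)$, define a perturbation that is linear in $z$:

$$G_{r,z}(x)=-\sum_j\big[1-\Gamma(\tau_j/r^2)\big]\,\ell_j\Psi(q_{j-1})\langle z_j,\rho_j\rangle,\qquad\tau_j=\sum_{k=j+1}^Q\ell_k^2\chi(q_{k-1}).\tag{7}$$

**Step 2: splitting the directions.** Let $\nu=\delta/L$. The parameters $R_0\in[1,\sqrt m/10]$ and $a_0\in\mathbb N$ are fixed in Step 3. Link $j$ has $g_j$ groups of workers and $a_j$ *atoms* per group. It is of one of three kinds.

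| Kind | $\ell_j$ | $g_j$ | $a_j$ |
|---|---|---|---|
| Ramp link | any | $1$ | $1$ |
| Sampling link, with integer $1\le p\le R_0$ | $2p/\nu$ | $100p^2$ | $1$ |
| Noise link | $1$ | $1$ | $a_0$ |

The atoms $e_{j,\alpha,\beta}$, for $\alpha\in[g_j]$ and $\beta\in[a_j]$, form a uniformly random orthonormal family in $\mathbb R^D$. Different links are independent. Partition $[m]$ into groups $I_{j,\alpha}$ of size at least $m/(2g_j)$.

A sample $\xi$ is uniform on $[a_0]$. For $i\in I_{j,\alpha}$, set

$$u_j^{i,\xi}=\frac m{|I_{j,\alpha}|}\sqrt{\frac{a_j}{g_j}}\,e_{j,\alpha,\xi},\qquad u_j^i=\mathbb E_\xi u_j^{i,\xi},\qquad u_j=\frac1m\sum_iu_j^i,$$

where the index $\xi$ is read as $1$ if $a_j=1$. Then $u_j$ is the sum of all atoms of the link divided by $\sqrt{g_ja_j}$, so it is a unit vector. Define

$$F_i=f+G_{2R_0/\nu,\;u^i-u},\qquad F_i(\cdot,\xi)=F_i+G_{1,\;u^{i,\xi}-u^i}.$$

By linearity, $\mathbb E_\xi F_i(\cdot,\xi)=F_i$ and $\frac1m\sum_iF_i=f$.

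**Step 3: the assumptions.** The vector $u_j^i-u_j$ vanishes except on sampling links, where its norm is at most $21p\le11\nu\ell_j$. The vector $u_j^{i,\xi}-u_j^i$ vanishes except on noise links, where its norm is $\sqrt{a_0-1}$. Lemmas 4 and 5 therefore give a universal $C_1$ such that, everywhere,

$$\|\nabla^2F_i\|\le C_1,\qquad\|\nabla^2(F_i-f)\|\le C_1\nu,$$

$$\|\nabla F_i-\nabla f\|\le C_1R_0,\qquad\|\nabla F_i(\cdot,\xi)-\nabla F_i\|\le C_1\sqrt{a_0-1}.$$

Put $\lambda=16\epsilon$ and choose

$$R_0=\min\Big\{\frac{\sigma_G}{C_1\lambda},\frac{\sqrt m}{10}\Big\},\qquad a_0=1+\Big\lfloor\frac{\sigma_L^2}{C_1^2\lambda^2}\Big\rfloor.$$

The hypotheses ensure $R_0\ge1$. Also $R_0\asymp R$ and $a_0\asymp A$.

The final instance replaces each function $F$ by

$$x\mapsto\frac{C_1\lambda^2}L\,F\Big(\frac{Lx}{C_1\lambda}\Big).$$

This multiplies gradients by $\lambda$ and Hessians by $L/C_1$. The instance thus meets the bounds $L,\delta,\sigma_G,\sigma_L$. By Lemma 4, its initial gap is at most $C\epsilon^2\sum_j\ell_j/L$. We continue in unscaled coordinates.

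**Step 4: fitting the chain to the sizes.** Give the $k$-th query of any worker in round $t$ the position $(t,k)$. Treat the output as a query at position $(T,1)$. We label each position with a link, and the labels are nondecreasing in lexicographic order.

Take a partition attaining $\mathcal H_\epsilon$ and process its runs from left to right. For a run of spread $u$, append links as follows.

(a) *The first branch of (1) is the minimum.* Let $p=\lfloor\min\{1+\sqrt u,R_0\}\rfloor$. Cut the run into at most $1+u/p^2$ runs of spread at most $p^2$. For each piece, append ramp links whose lengths are the powers of two $1,2,4,\dots$ not exceeding $2p/\nu$, followed by a sampling link with parameter $p$. Label the whole piece with that sampling link. The added length is at most $6(p+u/p)/\nu$.

(b) *The second branch is the minimum and $K\le a_0/100$.* Cut the run into at most $1+100Ku/a_0$ runs of spread at most $a_0/(100K)$. Label each piece with a new noise link.

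(c) *The second branch is the minimum and $K>a_0/100$.* The run contains at most $1+u$ times. At each time, cut the $K$ positions into consecutive blocks of size $1+\lfloor a_0/50\rfloor$, the last possibly shorter. Label each block with a new noise link. This uses at most $150(1+u)K/a_0$ links.

In every case the added length is at most $CL\phi(u)$, and $\ell_{j+1}\le2\ell_j$ holds throughout. Hence $\sum_j\ell_j\le CL\mathcal H_\epsilon$. The initial gap is at most $C\epsilon^2\mathcal H_\epsilon\le\Delta$, so Assumptions 1–4 hold.

**Step 5: no query gets ahead of its label.** Define the *$j$-truncated* sample loss by replacing $\Psi(q_k)$ and $\chi(q_k)$ with zero for all $k\ge j$. Its gradient equals the true one at every point where

$$q_k\le1/4\quad\text{for all }k\ge j.\tag{8}$$

After truncation $\tau_j=0$, so the three terms containing directions of link $j$ add up to

$$-\ell_j\Psi(q_{j-1})\big(1+\langle u_j^{i,\xi},\rho_j\rangle\big).$$

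The truncated loss therefore depends only on the earlier links and on one atom of link $j$.

Condition on all randomness except the atoms. Run the algorithm, answering each query labeled $j$ with the $j$-truncated loss. Such a query is a function of the earlier links and of those atoms of link $j$ revealed in earlier rounds or in the same worker's earlier queries. The number of these atoms is at most:

- $p^2+1\le g_j/50$ in case (a), since each worker holds one atom;
- $a_0/100+K\le a_0/50$ in case (b);
- $\lfloor a_0/50\rfloor$ in case (c).

So at most a fraction $1/50$ of link $j$ has been revealed, and nothing of any later link.

The index of each revealed atom is determined by information revealed before it. Conditionally on the revealed atoms, the remaining atoms of a link are therefore a uniform orthonormal family in the orthogonal complement.

For $k\ge j$, write $u_k=u'+u''$, where $u'$ collects the revealed atoms. Then $\|u'\|\le1/\sqrt{50}$. The vector $u''$ is conditionally uniform on a sphere of radius at most one, in a space of dimension at least $D-g_ka_k$. Since $\|\rho_k\|\le1$, Chebyshev's inequality gives

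$$\mathbb P\big(|\langle u'',\rho_k\rangle|>1/10\big)\le\frac{100}{D-g_ka_k}.$$

Note that $1/\sqrt{50}+1/10<1/4$. There are at most $Kw_T+1$ queries and $Q$ links. For large $D$, a union bound shows that all queries satisfy (8) with probability at least $1/2$.

On this event the true and truncated executions agree, by induction over positions. In particular, the output has $q_Q\le1/4$. By Lemma 4, its gradient in the scaled instance has norm at least $\lambda/8=2\epsilon$. Thus $\mathbb E\|\nabla f(\hat x)\|^2\ge2\epsilon^2$ on average over the atoms, and hence for some fixed choice of them. ∎

### A.3 Proofs of the corollaries

**Corollary 1.** The content $\mathcal H_\epsilon$ is nondecreasing in $\epsilon$. For $\lambda\ge2$, it follows that $\epsilon^2\mathcal H_\epsilon\ge\lambda^2\Delta/4$ at $\epsilon=\lambda\epsilon_*$, and $\epsilon^2\mathcal H_\epsilon\le4\Delta/\lambda^2$ at $\epsilon=\epsilon_*/\lambda$. Apply Theorems 1 and 2 with a large universal $\lambda$. Admissibility supplies their conditions on $\epsilon$ and absorbs the warm-up term. ∎

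**Corollary 2.** Since $K/A\le1/R\le1$ and $\delta\le2L$, we have $L\phi(u)\asymp1+uK/A$. For this affine cost the first run costs $1$. Each round then either separates two runs, adding $1$, or lies inside a run, adding $n_tK/A$. These choices are independent, which gives the formula.

For sufficiently small $\epsilon$ we have $A\ge mK$ and $A\asymp\sigma_L^2/\epsilon^2$. Then $L\mathcal H_\epsilon\asymp1+Kw_T\epsilon^2/\sigma_L^2$. Since $w_T\ge T$, Corollary 1 gives the rate for large $T$. ∎

**Corollary 3.** For $\epsilon\le\sigma_G/\sqrt m$, we have $2L\phi(u)=1+\sqrt u+u/\sqrt m$.

In the evenly spaced sequence, the partial sums form $q$ clusters of $P+1$ consecutive integers and one last point, with gaps of length $m$. Using the clusters as runs gives $L\mathcal H_\epsilon\le Cq\sqrt P$.

Conversely, a run of spread $u<m$ contains at most $1+\min\{u,P\}\le\sqrt P(1+\sqrt u)$ times. A run of spread $u\ge m$ meets at most $2u/m$ clusters, so it contains at most $4Pu/m\le4\sqrt P\,u/\sqrt m$ times. Summing over runs gives $L\mathcal H_\epsilon\ge q\sqrt P/8$.

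If the large rounds come first, use $q$ singleton runs and one run of spread $qP$. For $q\ge P$, this gives $2L\mathcal H_\epsilon\le5q$. Corollary 1 applies to both sequences once $q$ is large. ∎

**Corollary 4.** The two trivial partitions give

$$\mathcal H_\epsilon\le\min\{(T+1)\phi(0),\phi(nT)\}$$

for every sequence of total size $nT$. For the constant sequence, a run of $q$ times costs $\phi((q-1)n)$, which is concave in $q$. Its cost per time is therefore smallest at $q=1$ or $q=T+1$, and equality holds.

For $\Lambda\asymp\Delta/\epsilon^2$, the condition $\mathcal H_\epsilon\ge\Lambda$ becomes

$$T+1\ge\delta\Lambda,\qquad(T+1)(1+K/A)\ge L\Lambda,$$

$$1+\sqrt{nT}+nT/R\ge\delta\Lambda,\qquad1+K(1+nT)/A\ge L\Lambda.$$

Admissibility gives $\delta\Lambda\ge8R$. Since $\sqrt{nT}\le R+nT/R$, the third condition is $nT\ge R\delta\Lambda$ up to constants. Solving the four conditions for $T$ and applying both theorems proves the claim. ∎

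### A.4 Key lemmas

**Lemma 1 (Second differences).** *Let $(a_k)_{k\in\mathbb Z}$ be vectors with finitely many nonzero increments. Then*

$$\sum_{j\ge0}\sum_{b\in2^j\mathbb Z}2^{-j}\|a_b-2a_{b-2^j}+a_{b-2^{j+1}}\|^2\le33\sum_k\|a_k-a_{k-1}\|^2.$$

*Proof.* On $\mathbb Z$, define

$$\psi_{j,b}=2^{-j/2}\big(\mathbf 1_{(b-2^j,\,b]}-\mathbf 1_{(b-2^{j+1},\,b-2^j]}\big).$$

The left side equals $\sum_{j,b}\|\sum_k\psi_{j,b}(k)(a_k-a_{k-1})\|^2$. It suffices to bound the absolute row sums of the Gram matrix of these functions by $33$.

Within one level, the diagonal entry is $2$ and the two neighboring entries are $-1$.

Now let $j<j'$. The function $\psi_{j,b}$ has sum zero, and $\psi_{j',b'}$ is constant between consecutive multiples of $2^{j'}$. Their inner product therefore vanishes unless

$$b-2^j\in\{b',\ b'-2^{j'},\ b'-2^{j'+1}\}.$$

In that case its absolute value is at most $2\cdot2^{-(j'-j)/2}$. So each function interacts with at most three functions on any other level. Every row sum is at most $4+12\sum_{r\ge1}2^{-r/2}<33$. ∎

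**Lemma 2 (Tracking error).** *With $X=\sum_{k<2N}\mathbb E\|x_{k+1}-x_k\|^2$, Algorithm 1 satisfies*

$$\sum_{k=N}^{2N-1}\mathbb E\|v_k-\nabla f(x_k)\|^2\le C\frac{\delta^2}{\theta^2}X+CN\epsilon^2.$$

*Proof.* The assignment of jobs to positions in the cohorts depends only on the sizes, so it is deterministic. Given the history before its round, each report is unbiased for its target. Put $\sigma^2=\sigma_L^2/K$. The conditional variance of a report is at most

$$V_{j,b}=\frac1m\sum_i\|h_i(x_b)-2h_i(x_{b-2^j})+h_i(x_{b-2^{j+1}})\|^2+30\sigma^2\qquad(j<J),$$

$$V_{J,rM}=U_r+\sigma^2,\qquad U_r=\frac1m\sum_i\|h_i(x_{rM})-Y_r^i\|^2.$$

Here $Y_r$ is the table when job $(J,rM)$ is released. It stays fixed during that job, because the preceding top-level job finishes before $x_{rM}$ is formed.

Errors from different rounds are orthogonal martingale differences. Within a round, the gradient noises are centered and independent given the cohort. If $i_1,i_2,\dots$ are sampled without replacement and each $\zeta_l:[m]\to\mathbb R^d$ has mean zero, then

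$$\mathbb E\Big\|\sum_l\zeta_l(i_l)\Big\|^2=\frac m{m-1}\sum_l\mathbb E_i\|\zeta_l(i)\|^2-\frac1{m-1}\mathbb E_i\Big\|\sum_l\zeta_l(i)\Big\|^2.$$

With replacement, the terms are independent. In either case, deterministic coefficients $c_{j,b}$ satisfy

$$\mathbb E\Big\|\sum_{j,b}c_{j,b}(\hat s_{j,b}-s_{j,b})\Big\|^2\le2\sum_{j,b}c_{j,b}^2\frac{\mathbb EV_{j,b}}{B_j}.\tag{9}$$

By (3)–(4), job $(j,b)$ appears in at most $3\cdot2^j$ of the $v_k$, with coefficients of absolute value at most $4$. The total error is therefore at most

$$C\sum_{j\le J}\ \sum_{\substack{b\in2^j\mathbb Z\\N-3M\le b<2N}}\frac{2^j}{B_j}\,\mathbb EV_{j,b}.\tag{10}$$

*Noise terms.* We have $\sigma^2/B_j\le(2/3)^j\epsilon^2$, and level $j$ has at most $3N/2^j$ jobs in the sum. These terms contribute at most $CN\epsilon^2$.

*Second differences.* Use $B_j\ge\theta^24^j$. Apply Lemma 1 to $a_k=h_i(x_k)$, extended constantly outside $[0,2N]$, and then Assumption 4. These terms contribute at most $C\delta^2X/\theta^2$.

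*Top level without a table.* Here $U_r\le\sigma_G^2=R^2\epsilon^2$, and $B_J\ge4R^2$ by (2). The contribution is at most $CN\epsilon^2$.

*Top level with a table.* Here $B_J\ge4m\ge400$. Given the history at release, the job misses a fixed worker with probability at most $e^{-4}$. The error of a refreshed entry at $x_{rM}$ is the sum of that worker's gradient noise and the error of $\hat s_{J,rM}$, up to sign. Using (9) and Assumption 4,

$$\begin{aligned}\mathbb EU_{r+1}&\le2\Big[e^{-4}\mathbb EU_r+2\sigma^2+\frac{4(\mathbb EU_r+\sigma^2)}{B_J}\Big]+2\delta^2\mathbb E\|x_{(r+1)M}-x_{rM}\|^2\\&\le\frac12\mathbb EU_r+5\sigma^2+2\delta^2M\sum_{k=rM}^{(r+1)M-1}\mathbb E\|x_{k+1}-x_k\|^2.\end{aligned}$$

Since $U_0\le\sigma_G^2$, unrolling and summing over $N/M-3\le r<2N/M$ gives

$$\sum_r\mathbb EU_r\le C\big(2^{-N/M}\sigma_G^2+N\sigma^2/M+\delta^2MX\big).$$

Multiply by $M/B_J$, and use $B_J\ge\theta^2M^2$ and $\sigma_G/\theta\le N\epsilon$. The contribution to (10) is at most

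$$C\Big(N\epsilon^2\cdot\frac NM2^{-N/M}+N\epsilon^2+\frac{\delta^2}{\theta^2}X\Big).$$

Finally, $y2^{-y}\le1$ for all $y\ge0$. ∎

**Lemma 3 (Scheduling).** *If Algorithm 1 has made only $k<2N$ moves after $T$ rounds, then $\mathcal H_\epsilon\le C(k+1)E/L$.*

*Proof.* Let $k(t)$ be the number of moves made before round $t$. Put $\pi(t)=2k(t)+1$ if a move is ready at the start of round $t$, and $\pi(t)=2k(t)$ otherwise. Set $k(-1)=\pi(-1)=-1$. The function $\pi$ is nondecreasing.

We prove by induction that $\{0,\dots,t\}$ has a partition of cost at most $C(\pi(t)+1)E/L$.

Fix $t$. Call an earlier round $t'$ *slack* if, at its end, every job with $b\le k(t')$ and deadline at most $k(t)$ is finished. Let $t'$ be the last slack round, or $-1$ if there is none. Put $D=k(t)-k(t')$. A slack round either contains a move or makes one ready. Therefore

$$\pi(t)-\pi(t')\ge\max\{1,D\},\tag{11}$$

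and this also holds for $t'=-1$.

Rounds $t'+1,\dots,t-1$ are not slack. By the deadline rule, each of their workers performs either a move or a job with $b>k(t')$ and deadline at most $k(t)$. There are at most $D$ such moves and at most $\lfloor D/2^j\rfloor$ such jobs on level $j$. By (2), the spread $u$ of the run $\{t'+1,\dots,t\}$ satisfies

$$u\le D+\sum_{2^j\le\min\{D,M\}}\frac D{2^j}B_j\le3D+8\theta D\min\{\theta D,R\}+4DA/K.$$

At least one of the three terms is at least $u/3$. This leaves three cases.

- If $u\le9D$, split the run into singletons. There are at most $u+1$ of them, and each costs $\phi(0)\le3E/L$.
- If $1\le u\le24\theta D\min\{\theta D,R\}$, then $\phi(u)\le(2\sqrt u+u/R)/\delta\le C\theta D/\delta=CDE/L$.
- If $1\le u\le12DA/K$, then $\phi(u)\le(1+24D)/L$.

In every case the run has a partition of cost at most $C\max\{1,D\}E/L$. Append it to the partition of $\{0,\dots,t'\}$ and use (11). This completes the induction, and $\pi(T)+1\le2(k+1)$ gives the lemma. ∎

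**Lemma 4 (The chain).** *The function (6) satisfies $\|\nabla^2f\|\le C$ and $f(0)-\inf f\le2\sum_j\ell_j$. If $q_Q<1/2$, then $\|\nabla f\|\ge1/8$.*

*Proof.* Since $\ell_{j-1}\ge\ell_j/2$, the first and second derivatives of $\rho_{j-1}$ and $\rho_j$ are bounded by $C/\ell_j$ and $C/\ell_j^2$. So every summand of (6) has bounded Hessian. Summands of equal parity involve disjoint blocks, which proves the first claim. The gap bound follows from $f(0)\le0$ and $f\ge-2\sum_j\ell_j$.

Let $j\ge1$ be the first index with $q_j<1/2$. Then $\Psi(q_{j-1})=1$. With $y=x^{(j)}/\ell_j$ and $\beta=\sqrt{1+\|y\|^2}$,

$$\nabla_{x^{(j)}}f=\frac y5-\frac B\beta(u_j-q_j\rho_j),\qquad B=1+\frac{\ell_{j+1}}{\ell_j}\Psi'(q_j)(1+q_{j+1})\ge1,$$

where $B=1$ if $j=Q$.

If $\|y\|\le1$, then $q_j^2\le1/2$. The component of this gradient along $-u_j$ is at least $1/(2\sqrt2)-1/5>1/8$.

If $\|y\|>1$, let $\gamma\in[0,\pi]$ be the angle between $y$ and $u_j$. Then $\cos\gamma=q_j\beta/\|y\|\le1/\sqrt2$, so $\sin\gamma\ge\max\{0,\cos\gamma\}$. The component along $y$ is $\|y\|/5-B\cos\gamma/\beta^3$. The orthogonal component has norm $B\sin\gamma/\beta$. These two numbers add up to at least $1/5$, so the gradient has norm at least $1/(5\sqrt2)>1/8$. ∎

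**Lemma 5 (The perturbation).** *Suppose that $\|z_j\|\le\kappa\ell_j$ for all $j$, and that $z_j=0$ whenever $\ell_j>r$. Then the function (7) satisfies $\|\nabla G_{r,z}\|\le C\kappa r$ and $\|\nabla^2G_{r,z}\|\le C\kappa$.*

*Proof.* Write $G_{r,z}=-\sum_j\omega_j\varphi_j$, where

$$\omega_j=1-\Gamma(\tau_j/r^2),\qquad\varphi_j=\ell_j\Psi(q_{j-1})\langle z_j,\rho_j\rangle.$$

Fix $x$, and let $\mathcal A$ be the set of indices with $q_{j-1}>3/8$, $\tau_j<r^2$ and $\ell_j\le r$. All other summands vanish at $x$ together with their derivatives, so we may assume that $\mathcal A$ is nonempty. With $j_0=\min\mathcal A$,

$$\sum_{j\in\mathcal A}\ell_j^2\le\ell_{j_0}^2+\tau_{j_0}\le2r^2.\tag{12}$$

The function $\chi$ is nonnegative with bounded second derivative, so $(\chi')^2\le C\chi$. The terms of $\tau_j$ involve distinct blocks, and $\ell_k\le2\ell_{k-1}$. Hence $\|\nabla\tau_j\|^2\le C\tau_j$ and $\|\nabla^2\tau_j\|\le C$. For $j\in\mathcal A$, this gives

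$$\|\nabla\omega_j\|\le C/r,\qquad\|\nabla^2\omega_j\|\le C/r^2.$$

The function $\varphi_j$ involves only blocks $j-1$ and $j$, and

$$|\varphi_j|\le\kappa\ell_j^2,\qquad\|\nabla\varphi_j\|\le C\kappa\ell_j,\qquad\|\nabla^2\varphi_j\|\le C\kappa.$$

For a unit vector $y$, with $y^{(0)}=0$, Cauchy–Schwarz and (12) give

$$\sum_{j\in\mathcal A}|\langle\nabla\varphi_j,y\rangle|\le C\kappa\sum_{j\in\mathcal A}\ell_j\big(\|y^{(j-1)}\|+\|y^{(j)}\|\big)\le C\kappa r.$$

Likewise,

$$\sum_{j\in\mathcal A}|\varphi_j|\le2\kappa r^2,\qquad\sum_{j\in\mathcal A}|y^\top\nabla^2\varphi_j\,y|\le C\kappa.$$

The product rule now yields $|\langle\nabla G_{r,z},y\rangle|\le C\kappa r$ and $|y^\top\nabla^2G_{r,z}\,y|\le C\kappa$. ∎
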